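# False Accusations in Networks with Outliers and Missing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected network an anomalous link has two ends, so outlier nodes can make honest nodes look anomalous. We ask how many honest nodes must be accused as a result. We work in the low-rank model with $s$ outliers and missing links of Gaucher, Klopp and Robin, without their bound on the links that an inlier receives from outliers. The answer depends on the goal. To catch a fraction $\beta$ of the outliers, one must accuse a number of inliers that grows quadratically in $s$. We find this number up to a factor $1+o(1)$ for every $\beta$, and attain it in linear time. To delete nodes until the rest of the network fits the low-rank model up to constant factors, it is enough to lose $s/2$ inliers on average, whatever the outliers do. The constant $1/2$ is optimal, and is attained by a majority vote among five or seven random explanations of the data. A polynomial-time spectral filter approaches the constant $1$ at every rank. Any smaller constant in polynomial time would approximate minimum vertex cover within a factor below two.

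## 1 Introduction

Nodes reported as outliers are usually investigated, suspended or removed from the analysis. Malicious nodes therefore gain by directing suspicion at others, and in a network they have the means to do so. An account with ten thousand unexpected links may be a spammer with ten thousand victims, or the victim of ten thousand fake accounts.

Gaucher, Klopp and Robin [13] model a network as $n$ nodes, of which $s$ are outliers. The connection probabilities of the inliers form a matrix of rank $k$ with entries at most $\rho$. Those of the outliers are arbitrary numbers at most $\gamma$, and some links are unobserved. They prove that a convex program finds all outliers of large degree and accuses no inlier. Under uniform sampling, their proof assumes $\gamma s\le\rho n$, so that the outliers cannot change the order of magnitude of an inlier's degree. In their own Twitter example, $\gamma s$ is already comparable with the average degree. We drop this assumption and ask:

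> *How many inliers can $s$ outliers force a detection procedure to accuse?*

The question only has content if the procedure must achieve something, and we consider two goals. The first is to *catch* a given fraction of the outliers. The second is to *clean* the network: to delete nodes until the rest has the degrees and the spectrum of a network without outliers. The second goal is the one relevant to link prediction.

Two lines of work are close to ours. The first concerns planted vertex covers. Damaschke [10] showed that the minimal vertex covers of size at most $s$ of a graph together contain at most $(s+1)^2/4+s$ vertices, and that this is asymptotically tight. Benson and Kleinberg [4] used this to trap an unknown cover in a short list. They obtain a list of size $O(s^2)$ in polynomial time from the degree rule of Buss [7], and the sharp constant in time exponential in $s$. This is the noiseless ancestor of our first goal: there are no links between inliers, nothing is missing, and every outlier must be caught.

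The second line concerns inference under node corruptions [1, 8, 9, 12, 17], where the aim is to estimate a density, communities or connection probabilities. Several of these methods discard nodes along the way, and a constant number of inliers per outlier is good enough for their purpose. The closest to ours is that of Acharya et al. [1], who adapt spectral filtering [11] to Erdős–Rényi graphs. Corruption detection has also been studied when nodes report on their neighbours [2, 14] and when labels can be queried [6]. To our knowledge, the smallest number of inliers that cleaning must cost has not been determined, even when there are no links between inliers.

Our results are summarised below. Here $p$ is the probability of observing a pair, and $\Delta$ is the excess observed degree of the outliers. Each entry is a worst-case expectation with its sharp constant, in the regime where $p\gamma s$ is large.

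| Goal | Inliers accused | Result |
|---|---|---|
| Catch a fraction $\beta$ of the outliers | $\dfrac{\beta^2}{4}\cdot\dfrac{p\gamma s^2}{\Delta}$, until this is of order $n$ | Theorem 1 |
| Clean the network | $s/2$ | Theorems 2 and 4 |
| Clean the network in polynomial time | $s$ | Theorems 3 and 5 |

The last lower bound rests on the hardness of vertex cover. We also show that the convex program of [13] has a guarantee that needs no assumption on the outliers: it accuses at most $1.08\,s$ inliers (Proposition 1).

### 1.1 Example: spammers or victims?

Add to a sparse Erdős–Rényi graph 99 disjoint complete bipartite graphs, each with sides of 100 and 10,000 nodes. Suppose that these 999,900 nodes make up the whole network. Choose one of the 99 copies, and declare as outliers its large side together with the small sides of the other 98. This gives 19,800 outliers, about 2% of the nodes, each with at least 100 added links to inliers.

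All 99 choices produce the same data. A list that is sure to contain the outliers must therefore contain every node. Cleaning is much cheaper: deleting the 99 small sides removes every added link and costs only 100 inliers.

Now add instead a single complete bipartite graph with two sides of size $s$. Either side may be the set of outliers, and cleaning requires deleting almost all of one side. Tossing a coin costs $s/2$ inliers on average. Theorem 2 shows that no network, of any rank, is worse than this one.

### 1.2 Organisation of the paper

Section 2 describes the model and the two goals. Section 3 gives three procedures, which are analysed in Section 4. Section 5 contains the lower bounds for cleaning. The proofs are in Appendix A.

### 1.3 Notations

- We write $[n]=\{1,\dots,n\}$, $Z^c=[n]\setminus Z$ and $x_+=\max(x,0)$. The entry-wise product is $\odot$.
- The singular values of a matrix $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, extended by zeros, and $\|M\|_{op}=\sigma_1(M)$.
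- The matrix $M_J$ is obtained from $M$ by setting the entries outside $J\times J$ to zero.
- We identify graphs with their adjacency matrices, and put $\deg_M(u,Z)=\sum_{v\in Z}M_{uv}$.
- Limits are taken as $n\to\infty$. All model parameters may depend on $n$.

## 2 General model

We use the model of [13] with uniform sampling. The adjacency matrix $A$ is symmetric with zero diagonal, and the variables $A_{ij}\sim\text{Bernoulli}(P_{ij})$, $i<j$, are independent. The nodes are divided into inliers $\mathcal I$ and outliers $\mathcal O$, with $|\mathcal O|\le s$.

**Probability of connection between inliers.** For distinct inliers, $P_{ij}=L^*_{ij}$. The matrix $L^*$ is symmetric, vanishes outside $\mathcal I\times\mathcal I$, has rank at most $k$, and has entries in $[0,\rho]$.

**Probability of connection of outlier nodes.** The other entries of $P$ are arbitrary in $[0,\gamma]$, where $\gamma\le1$. We write $\mathcal P$ for the resulting class of pairs $(P,\mathcal O)$.

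**Missing data pattern.** Each pair is observed independently with probability $p$. We see the mask $\Omega$ and the observed graph $Y=\Omega\odot A$. Put
$$d=p\rho n,\qquad g=p\gamma .$$
On average, an inlier has at most $d$ observed links to inliers and at most $gs$ to outliers. Assumption 3 of [13] reads $gs\le d$.

A *procedure* is a possibly randomised map from the data to a set $\widehat{\mathcal O}$ of accused nodes. It may use the parameters of the class. Its number of *false accusations* is $|\widehat{\mathcal O}\cap\mathcal I|$.

**Catching the outliers.** Outliers can only be caught if they differ from inliers. As in Assumption 4 of [13], let $\mathcal P_D$ be the subclass in which
$$\sum_{i\in\mathcal I}pP_{ij}\ge D\quad\text{for every } j\in\mathcal O,$$
and put $\Delta=D-d$. A procedure has *power* $\beta\in(0,1]$ if
$$\mathbb E|\mathcal O\setminus\widehat{\mathcal O}|\le(1-\beta)s+1/n\quad\text{throughout }\mathcal P_D .$$
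In particular, power $1$ implies that $\mathcal O\subset\widehat{\mathcal O}$ with probability at least $1-1/n$.

**Cleaning the network.** Put $\delta=6d$ and $\lambda=C_0\sqrt d$, where $C_0$ is the absolute constant of Lemma 1 below. For an integer $\kappa\ge1$, a set $J$ is *$\kappa$-clean* if
$$\max_{u\in J}\deg_Y(u,J)\le\kappa\delta\qquad\text{and}\qquad\sigma_{\kappa k+1}(Y_J)\le\kappa\lambda. \tag{1}$$
Subsets of a $\kappa$-clean set are $\kappa$-clean, and $\mathcal I$ is $1$-clean with high probability. The goal is to make $\widehat{\mathcal O}^{\,c}$ $\kappa$-clean for a constant $\kappa$. This goal makes sense on the whole class $\mathcal P$.

**Identifiability of the model.** In [13], the outliers are singled out by minimising the rank of $L^*$ plus the number of outliers. Our upper bounds hold for every valid decomposition. Our lower bounds remain true under the convention of [13], for the following reason.

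They use matrices $P^G$ whose off-diagonal entries equal $\gamma$ on the edges of a graph $G$ and $\rho$ elsewhere. Any vertex cover $\mathcal O$ of $G$ of size at most $s$ gives $(P^G,\mathcal O)\in\mathcal P$, with $L^*$ of rank one. Now add a small $\varepsilon>0$ to each entry that equals $\rho$ and touches $\mathcal O$. Every valid outlier set then either contains $\mathcal O$ or has at least $n-1$ elements. For $s\le n/4$, this makes $\mathcal O$ the unique minimiser. The law of the data moves by at most $n^2\varepsilon$ in total variation, and $\varepsilon$ is arbitrary.

## 3 Detection procedures

### 3.1 A list of suspects

The first procedure finds a set $H$ made almost entirely of outliers. Only about $h=s-|H|$ outliers can then lie outside $H$, so an inlier of $H$ has at most about $gh$ links leaving $H$. The remaining outliers are sought among the neighbours of such nodes. Splitting the edges separates the choice of $H$ from the later degree tests.

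**Algorithm 1 (suspect list).** Fix a small $\eta>0$ with $1/\eta$ an integer. Put $\xi=\eta D$, $\mu=\lceil\eta(d+2\xi)\rceil$ and $\mu'=(1+1/\eta)\mu$.

1. Place each edge of $Y$ in a graph $Y'$ independently with probability $\eta$. Let $Y''=Y-Y'$.
2. Replace each edge of $Y'$ by two opposite arcs. Scanning them in a fixed order, build a maximal set of arcs with all out-degrees at most $\mu'$ and all in-degrees at most $\mu$. Let $H$ be the set of nodes of out-degree $\mu'$.
3. Put $h=(1+2\eta)s-|H|$. If $h<\eta s$, return the empty set.
4. With $z_u=\deg_{Y''}(u,H^c)$, define
$$W=\{u: z_u>d+5\xi\},\qquad H_0=\{v\in H: z_v\le gh\},$$
$$K=\{u\notin H:\deg_{Y''}(u,H_0)\ge\Delta-7\xi\}.$$
5. Accuse $H\cup W$. Also accuse each node of $K$ independently with probability $\pi=\big(1-(1-\beta)s/h\big)_+$.

The running time is linear in the size of the observed graph.

### 3.2 A jury of explanations

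Call a set $X$ an *explanation* if $X^c$ is $1$-clean. Let $\mathcal E$ be the family of explanations; it contains $[n]$. For odd $N$, let $M_N(q)=\mathbb P(\text{Bin}(N,q)>N/2)$, and put
$$\varphi=\tfrac35M_5+\tfrac25M_7 .$$

**Algorithm 2 (jury).**

1. Choose a probability distribution $\nu$ on $\mathcal E$ that minimises
$$\sum_{i=1}^n\int_0^{q_i}\Big(\varphi(t)+\frac12\Big)\,dt,\qquad\text{where } q_i=\nu\{X: i\in X\}. \tag{2}$$
2. Take $N=5$ with probability $3/5$, and $N=7$ otherwise.
3. Draw $X_1,\dots,X_N$ independently from $\nu$. Accuse the nodes that belong to more than half of them.

This procedure takes exponential time. The idea of choosing a distribution over solutions by minimising a convex function of its marginals comes from list-decodable learning [15, 21]. The vote exploits the classical fact that the majority of several vertex covers is again a vertex cover.

### 3.3 A spectral filter

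**Algorithm 3 (filter).** Fix an integer $\kappa>5$ and put $r=\kappa k+1$. Start from $J=[n]$. While $J$ is not $\kappa$-clean, delete one node from $J$ as follows.

1. If some $v\in J$ has more than $\kappa\delta$ neighbours in $J$, toss a fair coin. On heads delete $v$, and on tails delete a uniformly chosen neighbour of $v$ in $J$.
2. If there is no such node, let $v_1,\dots,v_r$ be orthonormal eigenvectors of $Y_J$ for its $r$ largest eigenvalues in absolute value. Delete node $i$ with probability $r^{-1}\sum_{a\le r}v_a(i)^2$.

Accuse the deleted nodes.

The filter uses at most $n$ eigendecompositions. Its first step is a variant of Pitt's randomised rule for vertex cover [20]. Its second step is a version of the filter of [1] with many eigenvectors. Algorithms 2 and 3 use none of $s$, $\gamma$ and $D$.

## 4 Theoretical analysis of the procedures

### 4.1 Assumptions

**Assumption 1.** $d\ge\log n$, $\ 2\rho\le\gamma$, $\ k\ge1$ and $1\le s\le n/4$.

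This assumption is in force throughout. Its first part is the sparsity condition of [13]. The next assumption is used only in Section 4.2.

**Assumption 2.** $D\ge(1+c)d$ for a constant $c>0$, $\ D/\log n\to\infty$, and $s=o(n)$.

### 4.2 Outlier detection

Framing becomes possible when $gs$ exceeds $\Delta$. To see this, fix $\varepsilon>0$. If $gs\le(1-\varepsilon)\Delta$, inliers have expected degree at most $D-\varepsilon\Delta$. By Chernoff's inequality, thresholding the degrees at $D-\varepsilon\Delta/2$ then recovers $\mathcal O$ with probability tending to one.

If $gs\ge(1+\varepsilon)\Delta$, take $G=K_{s,s}$. For large $n$, both sides are valid outlier sets for $P^G$ in $\mathcal P_D$. For one of them, any procedure misclassifies at least $s$ nodes on average, which is no better than accusing nobody.

The following theorem, proved in Appendix A.2, gives the cost of detection well above this threshold. Let $F_\beta$ be the infimum, over procedures of power $\beta$, of $\sup_{\mathcal P_D}\mathbb E|\widehat{\mathcal O}\cap\mathcal I|$. Define
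$$Q=\frac{gs^2}{\Delta},\qquad\Phi_\beta=\max_{0\le x\le\beta/2}\ (\beta-x)\min\Big\{xQ,\ \frac n{1-x}\Big\}.$$

**Theorem 1.** *Fix $\beta\in(0,1]$. Under Assumptions 1 and 2, if $gs/\Delta\to\infty$, then*
$$F_\beta=(1+o(1))\,\Phi_\beta .$$
*For every small enough $\eta$ and all large $n$, Algorithm 1 has power $\beta$ and makes at most $(1+C\sqrt\eta)\Phi_\beta$ false accusations on average. The constant $C$ depends only on $\beta$ and $c$.*

When $Q\le4n$, the formula reads
$$\Phi_\beta=\frac{\beta^2}4\cdot\frac{p\gamma s^2}{\Delta}.$$
This is much larger than $s$. Thus, at any fixed power, almost all accused nodes are inliers in the worst case.

When $Q/n\to\infty$, we have $\Phi_\beta\sim\beta n$, which is the cost of accusing each node with probability $\beta$ without looking at the data. Detection therefore breaks down completely at $s\asymp\sqrt{n\Delta/(p\gamma)}$. For $p=\gamma=1$ and polylogarithmic $D$, this is only $\sqrt n$ outliers, up to logarithmic factors.

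### 4.3 Cleaning the network

The true outliers form an explanation with high probability.

**Lemma 1.** *There is an absolute constant $C_0$ such that, with probability at least $1-2n^{-2}$, we have $\|Y_{\mathcal I}-pL^*\|_{op}\le\lambda$ and $\mathcal O\in\mathcal E$.*

Our main result, proved in Appendix A.3, holds for every graph and against all explanations at once.

**Theorem 2.** *For every graph $Y$, Algorithm 2 leaves a $127$-clean set. Moreover, for every explanation $X$,*
$$\mathbb E\big[\,|\widehat{\mathcal O}\setminus X|\ \big|\ Y\big]\le\frac{|X|}2 .$$
*In particular, $\mathbb E|\widehat{\mathcal O}\cap\mathcal I|\le s/2+2/n$ throughout $\mathcal P$.*

Whether $\mathcal O\in\mathcal E$ depends only on the links between inliers. The outliers may therefore choose their links after seeing the mask and the rest of the network.

The size of the jury has a simple origin. The proof needs $(1-q)\varphi(q)\le q/2$ on $[0,1]$. Equality holds at $q=1/2$, which forces $\varphi'(1/2)=2$. Majorities of $1,3,5,7$ have slopes $1,\frac32,\frac{15}8,\frac{35}{16}$ at that point, so a jury of seven is the first that is steep enough.

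The analysis of the filter rests on the following inequality. It says that a nearly low-rank principal block can hold little more than half of the mass of a leading eigenspace. It assumes no eigenvalue gap, no incoherence, and nothing about the entries outside the block.

**Lemma 2.** *Let $M$ be a symmetric matrix and $I$ a set of indices with $\sigma_{k+1}(M_I)\le\lambda$. Let $v_1,\dots,v_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $M$ in absolute value, and assume $\sigma_r(M)>0$. Then*
$$\frac1r\sum_{a=1}^r\sum_{i\in I}v_a(i)^2\le\frac12+\frac k{2r}+\frac{2\lambda}{\sigma_r(M)} .$$

**Theorem 3.** *For every graph $Y$, Algorithm 3 leaves a $\kappa$-clean set. Moreover, for every explanation $X$,*
$$\mathbb E\big[\,|\widehat{\mathcal O}\setminus X|\ \big|\ Y\big]\le\frac{\kappa+5}{\kappa-5}\ \mathbb E\big[\,|\widehat{\mathcal O}\cap X|\ \big|\ Y\big].$$
*In particular, $\mathbb E|\widehat{\mathcal O}\cap\mathcal I|\le\frac{\kappa+5}{\kappa-5}\,s+2/n$ throughout $\mathcal P$.*

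**Remark 1.** A clean set is sufficient for link prediction. Let $J$ be $\kappa$-clean, and let $p\widehat L$ be a best approximation of $Y_J$ of rank at most $\kappa k$. On the event of Lemma 1, the matrix $p(\widehat L-L^*)_{J\cap\mathcal I}$ has rank at most $(\kappa+1)k$ and operator norm at most $(\kappa+1)\lambda$. Hence
$$\|(\widehat L-L^*)_{J\cap\mathcal I}\|_F^2\le(\kappa+1)^3C_0^2\,\frac{\rho kn}p .$$
On the retained inliers, this is the rate obtained in [13] when there are no outliers.

### 4.4 The convex estimator

The estimator $(\widehat S,\widehat L)$ of [13] minimises
$$\tfrac12\|\Omega\odot(A-L-S-S^\top)\|_F^2+\lambda_1\|L\|_*+\lambda_2\sum_j\|S_{\cdot,j}\|_2$$
over $S\in[0,1]^{n\times n}$ and symmetric $L\in[0,\rho]^{n\times n}$, where $\|\cdot\|_*$ is the nuclear norm. It accuses the nodes $j$ with $\widehat S_{\cdot,j}\ne0$.

**Proposition 1.** *Suppose that $\mathcal O\in\mathcal E$ and $\lambda_2^2>4\delta$. For any $\lambda_1\ge0$, the convex estimator satisfies*
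$$|\widehat{\mathcal O}\cap\mathcal I|\le\frac{\lambda_2^2}{\lambda_2^2-4\delta}\,|\mathcal O|,$$
*and the unaccused nodes induce an observed graph of maximum degree at most $\lambda_2^2$.*

For the choice $\lambda_2=19\sqrt d$ of [13], the factor is $361/337<1.08$. When $gs/\Delta\to\infty$, this estimator therefore remains cautious. By Theorem 1, it cannot then have any fixed power $\beta>0$ on $\mathcal P_D$.

## 5 Lower bounds for cleaning

The constant of Theorem 2 cannot be improved, however large a fixed $\kappa$ is allowed.

**Theorem 4.** *Fix $\kappa$, and assume that $gs/\min\{d,\,k\sqrt d\}\to\infty$. Consider a procedure that leaves a $\kappa$-clean set with probability $1-o(1)$, uniformly over $\mathcal P$. Then*
$$\sup_{\mathcal P}\mathbb E|\widehat{\mathcal O}\cap\mathcal I|\ge\Big(\frac12-o(1)\Big)s .$$

The theorem covers the range $k\sqrt d\ll gs\ll d$. There the outliers change the expected degree of an inlier by $o(d)$, and the framing works through the spectrum alone.

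The factor of two between Theorems 2 and 3 is computational.

**Theorem 5.** *Fix $\kappa$ and $\varepsilon,\alpha\in(0,1)$. Assume that the model parameters are rational, are computable in time polynomial in $n$, and satisfy $gs\ge n^{\alpha}d$. Suppose that a randomised polynomial-time procedure has the following two properties, uniformly over $\mathcal P$:*

- *the unaccused nodes satisfy the degree condition in (1) with probability $1-o(1)$;*
- *$\mathbb E|\widehat{\mathcal O}\cap\mathcal I|\le(1-\varepsilon)s$ for all large $n$.*

*Then minimum vertex cover has a randomised polynomial-time $(2-\varepsilon/4)$-approximation.*

Such an approximation is NP-hard under the Unique Games Conjecture [16]. A recent preprint [19] announces the same hardness without the conjecture. Given either, the optimal constant in polynomial time is $1$ unless $\mathsf{NP}\subset\mathsf{BPP}$.

## 6 Conclusion

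Once outliers can frame inliers, catching them and cleaning the network have very different costs. Catching them takes a number of false accusations that is quadratic in $s$. Cleaning costs half an inlier per outlier, and one inlier per outlier in polynomial time.

Some questions remain open. We have not computed $F_\beta$ when $gs/\Delta$ tends to a constant larger than one. We have not optimised the factor $127$, and we do not know the best constant for small $\kappa$. Finally, our notion of a clean set relies on uniform sampling, since other sampling schemes need not preserve the rank.

## A Proofs

Section A.1 lists the known results that we use. Sections A.2–A.7 prove the theorems and the proposition, and Section A.8 proves the lemmas.

### A.1 Tools

**Chernoff's inequality.** Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $m$. For $t>0$ and $0<\varepsilon<1$,
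$$\mathbb P(X\ge m+t)\le e^{-t^2/(2m+t)},\qquad\mathbb P(X\le(1-\varepsilon)m)\le e^{-\varepsilon^2m/2}.$$

**Spectral norm** ([3], Corollary 3.12 and Remark 3.13). Let $Y$ be a graph on $n$ nodes with independent edges and expected degrees at most $v$. With probability at least $1-n^{-2}$,
$$\|Y-\mathbb EY\|_{op}\le C\sqrt{v+\log n}, \tag{3}$$
where $C$ is an absolute constant.

**Compound matrices** ([5], Chapter I). Let $\wedge^jM$ be the matrix of $j\times j$ minors of $M$. Then $\wedge^j(MM')=(\wedge^jM)(\wedge^jM')$, and
$$\Pi_j(M):=\sigma_1(M)\cdots\sigma_j(M)=\|\wedge^jM\|_{op}.$$

**Weyl's lemma** ([5], Section II.3). Let $x,y\in[0,\infty)^r$ be non-increasing, with $\prod_{a\le j}x_a\le\prod_{a\le j}y_a$ for all $j\le r$. Let $f$ be continuous on $[0,\infty)$, with $t\mapsto f(e^t)$ convex and non-decreasing. Then $\sum_af(x_a)\le\sum_af(y_a)$.

**Nemhauser–Trotter theorem** [18]. Let $\tau(\Gamma)$ be the minimum size of a vertex cover of a graph $\Gamma$. In polynomial time one can find a set $V_1$ and an induced subgraph $\Gamma'$, on $N$ vertices, with the following properties. Adding $V_1$ to any cover of $\Gamma'$ gives a cover of $\Gamma$, we have $\tau(\Gamma)=|V_1|+\tau(\Gamma')$, and $\tau(\Gamma')\ge N/2$.

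### A.2 Proof of Theorem 1

For $0\le x<\beta$, put $f(x)=(\beta-x)\min\{xQ,n/(1-x)\}$. Both $x(\beta-x)$ and $(\beta-x)/(1-x)$ are non-increasing for $x\ge\beta/2$, so $\Phi_\beta=\sup f$. Also,
$$\Phi_\beta\ge f(\beta/2)\ge\frac{\beta^2}4\min\{Q,n\},\qquad\text{and hence}\qquad s=o(\Phi_\beta). \tag{4}$$

**Upper bound.** Write $m(u,Z)=\sum_{v\in Z}pP_{uv}$. We use the following lemma.

**Lemma 3.** *Under the hypotheses of Theorem 1, fix $\eta\le1/4$. For large $n$, the following hold together with probability at least $1-n^{-2}$.*

*(a) Every inlier $u$ has $\deg_{Y'}(u,\mathcal I)\le\eta(d+\xi)$.*

*(b) Every outlier $j$ has $\deg_{Y''}(j,\mathcal I)\ge D-2\xi$.*

*(c) For every $Z$ with $|Z|\le2s$, fewer than $s$ nodes $u$ satisfy both $m(u,Z^c)\ge d+4\xi$ and $\deg_{Y'}(u,Z^c)<\mu$.*

*(d) Every $u\in W$ has $m(u,H^c)\ge d+4\xi$, and every inlier $v$ has $z_v\le m(v,H^c)+\eta gs/2$.*

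We work on this event. Its complement adds at most $1/n$ to the expected number of errors of either kind.

*Step 1: $H$ contains few inliers.* By (a), an inlier of $H$ sends at least $\mu'-\mu=\mu/\eta$ arcs to outliers. The outliers receive at most $s\mu$ arcs in all. Hence $|H\cap\mathcal I|\le\eta s$, and
$$|H|\le(1+\eta)s,\qquad h\ge\eta s,\qquad|\mathcal O\setminus H|\le h-\eta s. \tag{5}$$

*Step 2: $W$ is small.* By (a), an inlier of in-degree $\mu$ receives at least $\eta\xi$ arcs from outliers. The outliers send at most $s\mu'$ arcs. So at most $s+s\mu'/(\eta\xi)=O_\eta(s)$ nodes have in-degree $\mu$.

By maximality, any other node $u$ receives an arc from each of its $Y'$-neighbours outside $H$. It therefore has $\deg_{Y'}(u,H^c)<\mu$. By (c) with $Z=H$, and by (d), fewer than $s$ such nodes lie in $W$. Thus $|H\cup W|=O_\eta(s)=o(\Phi_\beta)$.

*Step 3: the remaining outliers lie in $K$.* By (5) and (d), every inlier $v$ satisfies
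$$z_v\le d+g(h-\eta s)+\eta gs/2\le gh,$$
because $d=o(gs)$. Hence $H\cap\mathcal I\subset H_0$. By (b), an outlier $j\notin H\cup W$ then has
$$\deg_{Y''}(j,H_0)\ge\deg_{Y''}(j,\mathcal I)-z_j\ge(D-2\xi)-(d+5\xi)=\Delta-7\xi .$$
So $j\in K$. The expected number of missed outliers is at most $(1-\pi)h\le(1-\beta)s$, and the algorithm has power $\beta$.

*Step 4: counting the accusations.* Counting the edges between $H_0$ and $K$ gives $|K|(\Delta-7\xi)\le|H|gh$. Put $y=|H|/s-2\eta\ge-2\eta$, so that $h=(1-y)s$ and $\pi=(\beta-y)_+/(1-y)$. Since $\xi/\Delta\le\eta(1+c)/c$, for small $\eta$ we obtain
$$\pi|K|\le(1+C\eta)\,U,\qquad U=(\beta-y)_+\min\Big\{(y+2\eta)Q,\ \frac n{1-y}\Big\}.$$

Suppose first that $Q\le n/\sqrt\eta$. Treating $y\ge0$ and $y<0$ separately gives $U\le\Phi_\beta+4\eta Q$. Moreover, $\eta Q\le\sqrt\eta\min\{Q,n\}$, which is controlled by (4).

Suppose next that $Q>n/\sqrt\eta$. Then $U\le(\beta+2\eta)n$, while $\Phi_\beta\ge f(\sqrt\eta)\ge(\beta-\sqrt\eta)n$.

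In both cases $U\le(1+C\sqrt\eta)\Phi_\beta$. With Step 2, this proves the claim about Algorithm 1. Since $\eta$ is arbitrary, $\limsup F_\beta/\Phi_\beta\le1$.

**Lower bound.** The construction thickens the union of stars used in [4]. Fix $\eta\in(0,\beta/2)$ and take $x\in[\eta,\beta/2]$. Define
$$a=\Big\lceil\frac{\Delta+p\rho s}{g-p\rho}\Big\rceil,\qquad b=\lfloor(1-x)s\rfloor,\qquad T=\min\Big\{\Big\lfloor\frac{xs}a\Big\rfloor,\Big\lfloor\frac n{a+b}\Big\rfloor\Big\}.$$
We have $p\rho s=ds/n=o(\Delta)$, $\ p\rho=o(g)$ and $\Delta/g\to\infty$. Hence $a\sim\Delta/g=o(s)$. It follows that, uniformly in $x$,
$$T\to\infty,\qquad Ts\sim\min\Big\{xQ,\ \frac n{1-x}\Big\}.$$

Let $G$ consist of $T$ disjoint complete bipartite graphs with sides $U_t$ and $V_t$, of sizes $a$ and $b$. The other nodes are isolated in $G$. For each $t$, the set
$$\mathcal O_t=V_t\cup\bigcup_{t'\ne t}U_{t'}$$
is a vertex cover of $G$ of size at most $s$. For large $n$ we have $b\ge a$, so each of its nodes has at least $a$ neighbours in $G$ outside $\mathcal O_t$. Such a node has expected observed degree towards the inliers at least
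$$p\rho(n-s)+(g-p\rho)a\ge D .$$
Thus $(P^G,\mathcal O_t)\in\mathcal P_D$ for every $t$, and the law of the data does not depend on $t$.

A procedure of power $\beta$ must therefore satisfy $\mathbb E|\widehat{\mathcal O}\cap V_t|\ge(\beta-x)s-2$ for every $t$. When the outlier set is $\mathcal O_1$, the nodes of $V_2,\dots,V_T$ are inliers. Hence
$$F_\beta\ge(T-1)\big((\beta-x)s-2\big)=(1-o(1))f(x).$$
Finally, $f(x)\le\frac\beta{\beta-\eta}f(\eta)$ for $x<\eta$. So $\liminf F_\beta/\Phi_\beta\ge1-\eta/\beta$, and we let $\eta\to0$. ∎

### A.3 Proof of Theorem 2

*The retained set is clean.* Let $J=\widehat{\mathcal O}^{\,c}$. Each node of $J$ belongs to a strict majority of the sets $X_1^c,\dots,X_N^c$. Two strict majorities intersect, so
$$J\times J\subset\bigcup_{t=1}^NX_t^c\times X_t^c .$$
Every edge inside $J$ thus lies inside some $X_t^c$, and the degrees in $Y_J$ are at most $7\delta$.

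For non-empty $T\subset[N]$, put $J_T=J\cap\bigcap_{t\in T}X_t^c$. By inclusion–exclusion,
$$Y_J=\sum_{\emptyset\ne T\subset[N]}(-1)^{|T|+1}\,Y_{J_T}.$$
Each $J_T$ is $1$-clean, so $Y_{J_T}$ is the sum of a matrix of rank at most $k$ and a matrix of operator norm at most $\lambda$. There are at most $127$ terms. Hence $\sigma_{127k+1}(Y_J)\le127\lambda$.

*The number of false accusations.* We need the following inequality.

**Lemma 4.** *For all $q\in[0,1]$, $\ (1-q)\varphi(q)\le q/2$.*

Let $X\in\mathcal E$ have indicator vector $x$. Replacing $\nu$ by its mixture with the point mass at $X$ cannot decrease (2). Differentiating in the mixing weight at zero gives
$$\sum_i\Big(\varphi(q_i)+\frac12\Big)(x_i-q_i)\ge0. \tag{6}$$
Node $i$ is accused with probability $\varphi(q_i)$. By (6) and Lemma 4,
$$\begin{aligned}
\mathbb E\big[\,|\widehat{\mathcal O}\setminus X|\ \big|\ Y\big]-\frac{|X|}2
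&=\sum_i\varphi(q_i)-\sum_ix_i\Big(\varphi(q_i)+\frac12\Big)\\
&\le\sum_i\Big((1-q_i)\varphi(q_i)-\frac{q_i}2\Big)\le0 .
\end{aligned}$$
The last claim follows by taking $X=\mathcal O$ on the event of Lemma 1. ∎

### A.4 Proof of Theorem 3

The algorithm stops after at most $n$ steps, at a $\kappa$-clean set. Fix $X\in\mathcal E$. We show that at each step, given the past, the deleted node lies outside $X$ with probability at most $\frac12(1+5/\kappa)$.

Consider a step of the first kind. If $v\in X$, this probability is at most $1/2$. If $v\notin X$, then at most $\delta$ of its more than $\kappa\delta$ neighbours in $J$ lie outside $X$. The probability is then at most $\frac12(1+1/\kappa)$.

In a step of the second kind, $\sigma_r(Y_J)>\kappa\lambda$, and the eigenvectors used are supported on $J$. Apply Lemma 2 to $M=Y_J$ and $I=J\setminus X$. The probability is at most
$$\frac12+\frac1{2\kappa}+\frac2\kappa=\frac12\Big(1+\frac5\kappa\Big).$$

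At every step, a deletion outside $X$ is thus at most $\frac{\kappa+5}{\kappa-5}$ times as likely as a deletion inside $X$. Summing over the steps proves the inequality, and Lemma 1 gives the last claim. ∎

### A.5 Proof of Proposition 1

Let $R=\Omega\odot(A-\widehat L-\widehat S-\widehat S^\top)$. This matrix is symmetric and satisfies $(R_{ij})_+\le Y_{ij}$. The derivative of the quadratic term with respect to $S_{ij}$ is $-2R_{ij}$.

No entry of $\widehat S$ equals $1$. Indeed, such an entry would have $R_{ij}\le0$, and decreasing it would decrease the objective. In a non-zero column $j$, optimality therefore gives
$$2R_{ij}=\lambda_2\frac{\widehat S_{ij}}{\|\widehat S_{\cdot,j}\|_2}\ \text{ if }\widehat S_{ij}>0,\qquad R_{ij}\le0\ \text{ if }\widehat S_{ij}=0 .$$
So $\|(R_{\cdot,j})_+\|_2=\lambda_2/2$ for every accused node $j$. For a zero column, a perturbation in the direction $(R_{\cdot,j})_+$ shows that $\|(R_{\cdot,j})_+\|_2\le\lambda_2/2$.

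An inlier has at most $\delta$ inlier neighbours. Hence every accused inlier $i$ satisfies $\sum_{j\in\mathcal O}(R_{ij})_+^2\ge\lambda_2^2/4-\delta$. Summing over such $i$,
$$|\widehat{\mathcal O}\cap\mathcal I|\Big(\frac{\lambda_2^2}4-\delta\Big)\le\sum_{j\in\mathcal O}\|(R_{\cdot,j})_+\|_2^2\le|\mathcal O|\,\frac{\lambda_2^2}4 .$$

Finally, an observed edge between two unaccused nodes has $R_{ij}\ge1-\rho\ge1/2$. Each node is therefore incident to at most $\lambda_2^2$ such edges. ∎

### A.6 Proof of Theorem 4

**Lemma 5.** *Fix $\kappa$ and $\eta>0$. Let $U$ and $V$ be disjoint sets of $m$ nodes, with $P_{ij}=\gamma$ on $U\times V$. Suppose that $gm/d$ exceeds a constant depending only on $\kappa$ and $\eta$. Then, with probability at least $1-e^{-m}$, no set satisfying the degree condition in (1) contains at least $\eta m$ nodes of both $U$ and $V$.*

Fix $\eta\in(0,1)$. Let $G$ consist of $T$ disjoint copies of $K_{m,m}$, where $m=\lfloor s/T\rfloor$, and take $P=P^G$. Say that a copy *survives* in $J$ if $J$ contains at least $\eta m$ nodes of each of its sides. By passing to subsequences, it is enough to treat two cases.

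*Case 1: $gs/d\to\infty$.* Take $T=1$. By Lemma 5, with probability $1-o(1)$ the single copy survives in no $\kappa$-clean set.

*Case 2: $gs=O(d)$ and $gs/(k\sqrt d)\to\infty$.* Take $T=\lceil\kappa k/\eta\rceil$. Then $T=o(s)$ and $gm/\sqrt d\to\infty$. All expected degrees are $O(d)$. By (3), with probability $1-o(1)$ we have, simultaneously for all $J$,
$$\big\|Y_J-(g-p\rho)G_J-p\rho\,\mathbf 1_J\mathbf 1_J^\top\big\|_{op}=O(\sqrt d).$$
Each surviving copy gives $G_J$ two singular values of size at least $\eta m$. If more than $\kappa k$ copies survive, then for large $n$,
$$\sigma_{\kappa k+1}(Y_J)\ge(g-p\rho)\,\sigma_{\kappa k+2}(G_J)-O(\sqrt d)\ge\frac{g\eta m}2-O(\sqrt d)>\kappa\lambda .$$
So at most $\kappa k\le\eta T$ copies survive in a $\kappa$-clean set.

In both cases, with probability $1-o(1)$ the procedure accuses at least $(1-\eta)^2Tm$ nodes of the copies, and $Tm=(1-o(1))s$. Let $U$ be the union of the left sides and $V$ the union of the right sides. Both are valid outlier sets for $P^G$, and
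$$\mathbb E|\widehat{\mathcal O}\cap U|+\mathbb E|\widehat{\mathcal O}\cap V|\ge(1-o(1))(1-\eta)^2s .$$
The nodes of $U$ are inliers when $\mathcal O=V$, and conversely. One of the two choices therefore gives at least half of this bound in false accusations. Letting $\eta\to0$ ends the proof. ∎

### A.7 Proof of Theorem 5

Let $\Gamma$ be a graph on $N$ vertices, and put $\tau=\tau(\Gamma)$. By the Nemhauser–Trotter theorem we may assume that $\tau\ge N/2$. We may assume that $N$ is large, since small instances can be solved exactly. We may also assume that $\tau$ is known: we try every value in $[N/2,N]$ and keep the smallest cover found.

Take $n=N^{\lceil2/\alpha\rceil}$ and $m=\lfloor s/\tau\rfloor$. Then $s\ge gs\ge N^2d$, so
$$Nm\le2s\le n,\qquad gm\ge\frac{gs}{2N}\ge\frac{Nd}2 .$$
Build $G$ by replacing each vertex of $\Gamma$ with a group of $m$ nodes, and each edge with a complete bipartite graph between the two groups. The other nodes are isolated in $G$. Sample the data from $P^G$ and run the procedure. With $\eta=\varepsilon/16$, let $C$ be the set of vertices of $\Gamma$ whose group has more than $(1-\eta)m$ accused nodes.

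Apply Lemma 5 to each edge of $\Gamma$. Since $N^2e^{-m}\to0$, the set $C$ is a vertex cover with probability $1-o(1)$.

The groups of a minimum cover form a valid outlier set, of size $\tau m\le s$. Hence $\mathbb E|\widehat{\mathcal O}|\le(2-\varepsilon)s$. By Markov's inequality, $|\widehat{\mathcal O}|\le(2-\varepsilon/2)s$ with probability at least $\varepsilon/4$. In that case, for large $N$,
$$|C|\le\frac{(2-\varepsilon/2)s}{(1-\eta)m}\le\frac{2-\varepsilon/2}{1-\varepsilon/16}\Big(1+\frac1m\Big)\tau\le\Big(2-\frac\varepsilon4\Big)\tau .$$
One run succeeds with probability at least $\varepsilon/4-o(1)$. We repeat it $O(1/\varepsilon)$ times and return the smallest cover obtained. ∎

### A.8 Proof of auxiliary lemmas

#### A.8.1 Proof of Lemma 1

The graph $Y_{\mathcal I}$ has expected degrees at most $d$. By Chernoff's inequality, a given degree exceeds $6d$ with probability at most $e^{-25d/7}\le n^{-3}$. We take a union bound over the nodes.

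The matrices $\mathbb EY_{\mathcal I}$ and $pL^*$ differ by a diagonal matrix with entries at most $1$ in absolute value. So (3) and $d\ge\log n$ give $\|Y_{\mathcal I}-pL^*\|_{op}\le C_0\sqrt d$ with probability at least $1-n^{-2}$. Since $L^*$ has rank at most $k$, this implies $\sigma_{k+1}(Y_{\mathcal I})\le\lambda$. ∎

#### A.8.2 Proof of Lemma 2

Let $\Theta$ be the diagonal matrix equal to $+1$ on $I$ and to $-1$ elsewhere. Put $V=(v_1,\dots,v_r)$ and
$$b=\operatorname{tr}(V^\top\Theta V)=2\sum_{a\le r}\sum_{i\in I}v_a(i)^2-r .$$
We must show that $b\le k+4r\lambda/\sigma_r(M)$. For a symmetric matrix $B$, write $B(t)=e^{t\Theta}Be^{t\Theta}$. We bound $\Pi_r(M(1/2))$ from below and from above.

*Convexity.* If $\Pi_j(B)>0$, then $t\mapsto\log\Pi_j(B(t))$ is convex. Indeed,
$$B(t+u)B(t-u)=e^{u\Theta}B(t)^2e^{-u\Theta}.$$
The $j$-th compound of the right-hand side is similar to the square of the symmetric matrix $\wedge^jB(t)$. Its spectral radius is therefore $\Pi_j(B(t))^2$. The spectral radius is at most the operator norm, so
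$$\Pi_j(B(t))^2\le\Pi_j(B(t+u))\,\Pi_j(B(t-u)).$$
Continuity then gives convexity.

*Lower bound.* We have $\Pi_r(M(t))\ge|\det(V^\top M(t)V)|$, with equality at $t=0$. Write $MV=V\Lambda$, where $\Lambda$ is diagonal and invertible. The logarithmic derivative of this determinant at $t=0$ is
$$\operatorname{tr}\big(\Lambda^{-1}(V^\top\Theta V\Lambda+\Lambda V^\top\Theta V)\big)=2b .$$
So the convex function $\log\Pi_r(M(t))$ has right derivative at least $2b$ at zero. Hence
$$b\le\log\Pi_r(M(1/2))-\log\Pi_r(M). \tag{7}$$

*Upper bound.* Since $\sigma_{k+1}(M_I)\le\lambda$, we can write $M=B+E$ with $B$ and $E$ symmetric, $E=E_I$, $\|E\|_{op}\le\lambda$ and $\operatorname{rank}(B_I)\le k$.

Consider a non-zero $j\times j$ minor of $B$, with $\ell$ rows and $\ell'$ columns outside $I$. The corresponding submatrix has rank at most $k+\ell+\ell'$, so $j-\ell-\ell'\le\min\{j,k\}$. In $B(t)$, this minor is multiplied by $e^{2t(j-\ell-\ell')}$. When $\Pi_j(B)>0$, the convex function
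$$t\mapsto\log\Pi_j(B(t))-2t\min\{j,k\}$$
is therefore bounded above on $[0,\infty)$. It must then be non-increasing. This gives
$$\Pi_j(B(1/2))\le e^{\min\{j,k\}}\,\Pi_j(B),$$
which also holds when $\Pi_j(B)=0$, since both sides vanish.

Apply Weyl's lemma with $f(x)=\log(x+e\lambda)$ and $x_a=\sigma_a(B(1/2))$. Take $y_a=e\,\sigma_a(B)$ for $a\le k$, and $y_a=\sigma_a(B)$ for $a>k$. Since $M(1/2)=B(1/2)+eE$, we obtain
$$\log\Pi_r(M(1/2))\le\sum_{a\le r}\log\big(\sigma_a(B(1/2))+e\lambda\big)\le k+\sum_{a\le r}\log\big(\sigma_a(B)+e\lambda\big).$$
Finally, $\sigma_a(B)\le\sigma_a(M)+\lambda$. Together with (7), this yields
$$b\le k+\sum_{a\le r}\log\Big(1+\frac{(e+1)\lambda}{\sigma_a(M)}\Big)\le k+\frac{4r\lambda}{\sigma_r(M)} .\qquad∎$$

#### A.8.3 Proof of Lemma 3

Each of the graphs $Y'$ and $Y''$ has independent edges, with probabilities $\eta pP_{uv}$ and $(1-\eta)pP_{uv}$ respectively. The degree in (a) has mean at most $\eta d$, and the degree in (b) has mean at least $D-\xi$. By Chernoff's inequality, each claim fails at a given node with probability at most $e^{-c_\eta D}$, for some $c_\eta>0$.

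For (c), fix $Z$ and a set $T$ of $s$ nodes, each with $m(u,Z^c)\ge d+4\xi$. The variable $\sum_{u\in T}\deg_{Y'}(u,Z^c)$ is a sum of independent variables with values in $[0,2]$. Its mean $\bar m$ satisfies
$$\bar m\ge s\eta(d+4\xi)\ge4\eta^2Ds .$$
For large $n$ we have $\mu\le\eta(d+3\xi)$. Since $d+4\xi\le2D$, it follows that $s\mu\le(1-\eta/2)\bar m$. The variable is therefore below $s\mu$ with probability at most
$$e^{-\eta^2\bar m/16}\le e^{-\eta^4Ds/4}.$$
There are at most $(n+1)^{3s}$ pairs $(Z,T)$.

For (d), condition on $Y'$, which determines $H$. The edges of $Y''$ remain independent. With $q=pP_{uv}$, the edge $uv$ has conditional probability $0$ or $(1-\eta)q/(1-\eta q)$, and both are at most $q$. So $z_u$ has conditional mean at most $m(u,H^c)$.

If $m(u,H^c)<d+4\xi$, then $z_u>d+5\xi$ has probability at most $e^{-c_\eta D}$. For an inlier $v$ we have $m(v,H^c)\le d+gs\le2gs$, so an upward deviation of $\eta gs/2$ has probability at most $e^{-c_\eta gs}$.

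Since $gs\ge D$ for large $n$ and $D/\log n\to\infty$, a union bound proves the lemma. ∎

#### A.8.4 Proof of Lemma 4

Put $u=2q-1\in[-1,1]$. We have $M_5'(q)=\frac{15}8(1-u^2)^2$ and $M_7'(q)=\frac{35}{16}(1-u^2)^3$. Integrating from $q=1/2$ gives
$$2M_5(q)-1=\frac{15u-10u^3+3u^5}8,\qquad2M_7(q)-1=\frac{35u-35u^3+21u^5-5u^7}{16}.$$
Therefore
$$2\varphi(q)-1=2u-u^2w(u),\qquad w(u)=\frac{13u-6u^3+u^5}8 .$$
Since $w'(u)=(1-u^2)(13-5u^2)/8\ge0$ and $w(\pm1)=\pm1$, we have $|w|\le1$ on $[-1,1]$. Hence
$$q-2(1-q)\varphi(q)=\frac{u^2}2\big(2+(1-u)w(u)\big)\ge0 .\qquad∎$$

#### A.8.5 Proof of Lemma 5

Fix subsets $U'\subset U$ and $V'\subset V$ of size at least $\eta m$. By Chernoff's inequality, they are joined by at least $g|U'||V'|/2$ observed edges, except with probability $e^{-g\eta^2m^2/8}$. There are at most $4^m$ such pairs. When $gm$ is large, the bound therefore holds for all of them with probability at least $1-e^{-m}$.

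On this event, any set containing such a pair has a node with at least $g\eta m/2$ neighbours inside the set. This exceeds $\kappa\delta=6\kappa d$ when $gm/d>12\kappa/\eta$. ∎
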